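# Edge Agreements along Generic Directions: The Worst-Case Convergence Time of Continuous-Time Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge agreement is a linear constraint on the difference of two neighboring states. This paper determines how slowly the edge-agreement flow of Lu and Mou can converge when every constraint is scalar and its direction comes from a fixed finite set. For almost every set of $r\ge n+1$ directions in $\mathbb R^n$, $n\ge2$, the largest time constant among networks of at most $m$ agents is $\exp(m^{2-1/(s+1)+o(1)})$, where $s=(n-1)(r-n-1)$. Four generic directions in the plane thus give $\exp(m^{3/2+o(1)})$. The slow networks are well-configured and have bounded degree. The lower bound extends to the primal-dual flow with squared-distance objectives, and to every controller that learns the constraint offsets only through residuals measured in white noise of fixed intensity.

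## 1. Introduction

Consensus is a convenient basis for distributed algorithms partly because it is never very slow. On every connected graph with $m$ agents, the consensus flow has time constant $O(m^2)$ [1]. Lu and Mou [2] replaced consensus by *edge agreements*, which impose a separate linear constraint on each pair of neighbors. They gave a flow that reaches these agreements exponentially fast, and a primal-dual flow that optimizes subject to them. They also suggested that the rate analysis of consensus might carry over. Later work covers discrete time with local constraints [3] and asynchronous updates [4]. Rates for this and related problems are usually stated through a spectral gap or a condition number [4–7], which leaves open how these quantities depend on $m$.

Some limits follow from earlier work. The gadgets of Itai [8] and of Kyng and Zhang [9] encode integer linear systems by constraints along three directions in the plane. Repeated doubling with these gadgets gives a time constant $e^{\Omega(m)}$, and a determinant bound shows that algebraic directions give nothing worse. Even dense $0/1$ matrices have inverses of norm only $e^{O(m\log m)}$, an order attained by Alon and Vu [10]. For generic real data, Kaloshin and Rodnianski [11] showed that nontrivial words of length $m$ in two rotations stay at distance $e^{-O(m^2)}$ from the identity. Such arguments leave the power of $m$ in the logarithm of the time constant anywhere between $1$ and $2$.

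This paper determines that power for scalar edge agreements. It is governed by the transcendence degree $s$ of the set of directions, which in the plane counts algebraically independent cross-ratios.

- For every indecomposable set of directions, some networks have time constant at least $\exp(m^{2-1/(s+1)-o(1)})$.
- For almost every set of at least $n+1$ directions, no network has time constant above $\exp\big(O((m\log m)^{2-1/(s+1)})\big)$.

To the author's knowledge, both bounds are new for every $s\ge1$. The lower bound uses fast polynomial multiplication to exploit one numerical near-coincidence many times. The upper bound combines a theorem of Mikhailov [12] with an estimate of how flat an integer polynomial can be near a generic point.

Section 2 formulates the problem, and Section 3 puts the directions into a normal form. Section 4 proves the two bounds and their consequences for other algorithms. Section 5 gives examples in planar formation control.

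***Notations.*** A prime denotes the transpose, $\|\cdot\|$ the Euclidean norm, and $e_1,e_2,\dots$ the standard basis vectors. The positive constants $c,C$ may change from line to line. They depend only on the set of directions and, where it appears, on $\varepsilon$. The *length* $\operatorname{len}F$ of a polynomial is the sum of the absolute values of its coefficients. The *size* of a nonzero integer polynomial is $\operatorname{sz}F=\deg F+\log\operatorname{len}F$, and $\operatorname{sz}0=0$.

## 2. Problem Formulation

Fix $n\ge2$ and a *library* $\mathcal A$ of $r$ nonzero row vectors in $\mathbb R^n$. A *network* is an undirected simple graph $\mathbb G=\{\mathcal V,\mathcal E\}$ with a row $A_{ij}=A_{ji}\in\mathcal A$ on each edge. Agent $i$ has a state $x_i\in\mathbb R^n$, and the edge agreements are

$$A_{ij}(x_i-x_j)=b_{ij},\qquad (i,j)\in\mathcal E, \tag{1}$$

with offsets $b_{ij}=-b_{ji}$. Suppose that (1) has a solution $x^\circ$. Let $P_{ij}=A_{ij}'A_{ij}/\|A_{ij}\|^2$, and define the symmetric matrix $\bar L$ by

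$$x'\bar Lx=\sum_{(i,j)\in\mathcal E}\|P_{ij}(x_i-x_j)\|^2 .$$

Each agent can compute its block of $\bar L(x-x^\circ)$ from the residuals on its own edges. The edge-agreement flow of [2] is

$$\dot x=-\bar L(x-x^\circ). \tag{2}$$

The primal-dual flow of [2] for minimizing $f(x)=\sum_i f_i(x_i)$ subject to (1) is

$$\dot x=-\nabla f(x)-\bar L\lambda-\bar L(x-x^\circ),\qquad \dot\lambda=\bar L(x-x^\circ). \tag{3}$$

Let $\gamma$ be the smallest positive eigenvalue of $\bar L$. The slowest mode of (2) decays as $e^{-\gamma t}$, so its time constant is $1/\gamma$. The **problem of interest** is to find the growth of

$$\tau(m)=\max\{1/\gamma:\ \text{networks with at most } m \text{ agents and at least one edge}\},$$

with the library held fixed.

**Remark 1.** For scalar edge agreements, a network is *well-configured* in the sense of [2] if it is connected and the equations (1) are linearly independent. The lower bounds below use only such networks. The upper bounds hold for all networks and also permit parallel edges. They therefore cover edges with an invertible matrix $A_{ij}$, which act as $n$ parallel scalar edges. In the plane, every edge agreement is of one of these two kinds.

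## 3. Preliminary Results

This section introduces one assumption and the parameter $s$.

**Assumption 1 (Indecomposability).** The library spans $\mathbb R^n$ and cannot be divided into two nonempty parts whose spans meet only in $0$.

If the assumption fails, a change of coordinates splits (1) into independent systems of lower dimension.

Under Assumption 1, change coordinates so that $n$ of the rows are $e_1',\dots,e_n'$. Join each remaining row to the coordinates in which it is nonzero. This bipartite graph is connected. By rescaling rows and coordinates, all entries along a spanning tree can be made equal to $1$, as in [13].

Fix such a *normal form*, and let $s$ be the largest number of its entries that are algebraically independent over $\mathbb Q$. Call $s$ the *transcendence degree*, and let $\theta=(\theta_1,\dots,\theta_s)$ consist of such entries.

For a network, let $R$ be the coefficient matrix of (1) in the normal form, and let $\sigma$ be its smallest positive singular value.

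**Lemma 1.** *Every network with at most $m$ agents satisfies $c\sigma^2\le\gamma\le C\sigma^2$, and $R$ has a nonzero minor $\Delta$ with $\sigma\ge e^{-Cm}|\Delta|$. Every minor is an integer polynomial of size at most $Cm$ in the entries of the normal form. At most $e^{C_0m\log m}$ such polynomials occur over all these networks, where $C_0$ depends only on $n$ and $r$.*

*Proof.* Passing to the normal form multiplies the coefficient matrix on both sides by block-diagonal matrices whose norms and inverse norms are bounded. This gives the comparison of $\gamma$ with $\sigma^2$.

A minor has order at most $nm$, and each row has at most $2n$ nonzero entries. The minor therefore has degree at most $nm$ and length at most $(2n)^{nm}$. There are at most $rm^2$ possible rows and $2^{nm}$ sets of columns, which gives the count.

Finally, let $R_0$ be a nonsingular submatrix of maximal order and put $\Delta=\det R_0$. Interlacing gives $\sigma\ge1/\|R_0^{-1}\|$, and Cramer's rule gives $\|R_0^{-1}\|\le e^{Cm}/|\Delta|$. ∎

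Three elementary facts about integer polynomials in $s$ variables will be used.

- Size is subadditive under multiplication.
- The Taylor coefficients of $F$ at $\theta$ have absolute sum at most $e^{C\operatorname{sz}F}$.
- For $h\ge1$, at most $\exp(Ch^{s+1})$ polynomials have size at most $h$.

Let $\mathcal B_d$ be the set of polynomials with degree below $d$ in each of the $s$ variables and coefficients in $\{0,\dots,2^d-1\}$. It has $2^{d^{s+1}}$ members. Their values at $\theta$ are distinct and have absolute value at most $e^{Cd}$. Their differences have size at most $Cd$.

## 4. Construction and Main Results

### 4.1. Construction of Slow Networks

**Theorem 1 (Lower Bound).** *Let Assumption 1 hold and let $s\ge1$. For every $\varepsilon>0$ and all sufficiently large $m$, there is a well-configured network with at most $m$ agents such that*

$$1/\gamma\ \ge\ \exp\big(m^{\,2-\frac1{s+1}-\varepsilon}\big).$$

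*Its degrees are at most $2n+1$, and its edge agreements determine the states up to a common translation. If instead $s=0$, then $\log\tau(m)=\Theta(m)$.*

The case $s=0$ follows from standard arguments and is included for comparison. The proof passes through linear circuits.

**Definition 1 (Circuit).** A circuit has real inputs $u_1,\dots,u_k$ and a sequence of gates. Each gate either subtracts one earlier value from another or multiplies an earlier value by one of $\theta_1,\dots,\theta_s$. The circuit *computes* a $k\times k$ matrix $M$ if $k$ designated values form the vector $Mu$.

An addition takes $O(1)$ gates. By repeated doubling, multiplication by an integer $N$ takes $O(\log(2+|N|))$ gates. The next lemma converts circuits into networks. Its gadgets are versions of von Staudt's constructions and of those in [8,9].

**Lemma 2.** *Suppose that a circuit with $g$ gates computes an invertible $k\times k$ matrix $M$. Then some network with at most $C(g+k)$ agents has the structural properties stated in Theorem 1 and satisfies*

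$$\sigma\le\sqrt2\,\|Mu\|/\|u\|_\infty\qquad\text{for all }u\ne0. \tag{4}$$

*Proof.* The offsets do not affect $R$, so take them to be zero.

*Ground agents.* Take a prime $p>2n$ and agents indexed by $\mathbb Z_p$. For $l=1,\dots,n$, put the row $e_l'$ on each edge of the path $0,l,2l,\dots,(p-1)l$. These paths are edge-disjoint, and they force all $p$ states to coincide. After a translation, this common state is $0$. Each further edge to the ground will use a different ground agent, which is possible with $p\le C(g+k)$.

*Registers.* An agent with state $ve_l$ is a *register* holding $v$ on axis $l$. For each input, create an agent joined to the ground by $e_2',\dots,e_n'$. It is a register on axis $1$ with a free value $u_j$. Every later agent will be joined to $n$ distinct earlier agents by linearly independent rows, so that its state is determined.

*Copying and multiplication.* Let $a$ be a row with $a_l=1$. Join a new agent to an existing agent $i$ by $a$, and to the ground by all $e_j'$ with $j\ne l$. Its state is

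$$(ax_i)\,e_l. \tag{5}$$

With $a=e_l'$, this copies a register. With the unit entries along the spanning tree, it moves a value between any two axes in a bounded number of steps. Every row has a unit entry, so (5) also multiplies a value by any entry of the normal form.

*Subtraction.* Some row $a$ has two unit entries. Number the coordinates so that $a_1=a_2=1$. Given registers $ve_1$ and $we_2$, join a new agent to the first by $a$, to the second by $e_2'$, and to the ground by $e_3',\dots,e_n'$. Its state is $(v-w)e_1+we_2$. Applying (5) with $e_1'$ gives the register $(v-w)e_1$.

*The network.* Implement all gates in this way, keeping values on axis $1$ between gates. Join each of the $k$ output registers to the ground by $e_1'$. Insert copies so that no register is used more than twice. All degrees are then at most $2n+1$.

The output edges impose $Mu=0$. Since $M$ is invertible, $\ker R$ consists of the common translations. Each input agent contributes $n-1$ edges and each output one more, so the total number of edges is $n(|\mathcal V|-1)$. This equals the rank of $R$, and the network is well-configured.

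For arbitrary $u$, let $x$ be the state obtained by running the circuit with the ground at $0$. Only the output edges have nonzero residuals, so $\|Rx\|=\|Mu\|$. One input agent is at distance $\|u\|_\infty$ from a ground agent. Hence $x$ is at distance at least $\|u\|_\infty/\sqrt2$ from $\ker R$, which proves (4). ∎

The pigeonhole principle supplies a polynomial $Q$, described by about $d^{s+1}$ bits, whose value at $\theta$ is exponentially small in $d^{s+1}$. Multiplying by $Q(\theta)$ many times in succession would repeat the circuit for $Q$ each time. The next lemma instead multiplies a truncated Taylor series by $Q$ once. This operation has $Q(\theta)$ in all $d^s$ diagonal positions, yet costs little more than writing down $Q$.

**Lemma 3.** *Let $s\ge1$ and $\varepsilon>0$. There is an integer $B\ge2$ with the following property. For every sufficiently large power $d$ of $B$, a circuit with at most $Cd^{s+1+\varepsilon}$ gates computes an invertible matrix $M$ of order $k=d^s$ such that*

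$$\|Mu\|\le \exp(-c\,d^{2s+1})\,\|u\|_\infty\quad\text{for some }u\ne0 .$$

*Proof.* Two members of $\mathcal B_d$ have a difference $Q$ with

$$0<|Q(\theta)|\le e^{Cd}\,2^{-d^{s+1}}. \tag{6}$$

Write $Q=\sum_{j<d}2^jQ_j$, where each $Q_j$ has coefficients in $\{-1,0,1\}$. Index the inputs by $\alpha\in\{0,\dots,d-1\}^s$, and put

$$U(z)=\sum_\alpha u_\alpha(z-\theta)^\alpha .$$

The circuit has four stages.

1. Expand $U$ in powers of $z$. In one variable, a Taylor shift of degree $O(d)$ takes $O(d^2)$ gates by Horner's rule. Treating one variable at a time costs $O(d^{s+1})$ gates.
2. Compute the coefficients of $NQ_jU$ for every $j$, where $N=d^{O(1)}$ is a positive integer specified below.
3. Form $NQU=\sum_j2^jNQ_jU$ by Horner's rule, using $O(d^{s+1})$ gates.
4. Expand $NQU$ in powers of $z-\theta$, using $O(d^{s+1})$ gates. Output the coefficients with $\alpha\in\{0,\dots,d-1\}^s$.

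Stage 2 uses Toom's method [14]. Let $d=B^\ell$, and regard the powers $z_i^{B^h}$, $0\le h<\ell$, as $s\ell$ separate variables. Both factors have degree below $B$ in each of them. Evaluate $U$ on the grid $\{0,\dots,2B-2\}^{s\ell}$, one variable at a time. Multiply by the values of $Q_j$ on this grid, which are fixed integers with $O(\ell)$ bits.

Next interpolate, one variable at a time, using the inverse Vandermonde matrix multiplied by a common denominator $N_0$. Substitute back and collect terms. The result is $NQ_jU$ with $N=N_0^{s\ell}$. Each product takes $O(\ell(2B)^{s\ell})$ gates, which is $O(d^{s+\varepsilon})$ if $B$ is large. The $d$ products therefore fit within the stated bound.

List the indices $\alpha$ in order of nondecreasing total degree and number them $1,\dots,k$. The computed matrix is lower triangular. Its diagonal entries all equal $\eta=NQ(\theta)\ne0$. Its other entries are zero or Taylor coefficients of $NQ$, so they are at most $e^{Cd}$ in absolute value.

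For $j\ge2$, add $\pm u_{j-1}$ to output $j$, choosing the sign so that the resulting matrix $M$ has $|M_{j,j-1}|\ge1$. This takes $O(k)$ further gates and leaves the diagonal unchanged.

Define $u_1=1$ and $u_j=-\eta^{-1}\sum_{i<j}M_{ji}u_i$, so that $Mu=\eta e_1$. We claim that

$$|u_j|\ge|u_{j-1}|/(2|\eta|)\qquad(2\le j\le k).$$

If this holds at the earlier indices, then $\sum_{i<j-1}|u_i|\le4|\eta||u_{j-1}|$. Hence, for large $d$,

$$|\eta u_j|\ge\big(1-4|\eta|e^{Cd}\big)|u_{j-1}|\ge\tfrac12|u_{j-1}|,$$

where the last step uses (6) and $s\ge1$. This proves the claim. Consequently

$$\|Mu\|/\|u\|_\infty\le(2|\eta|)^k\le\exp(-c\,d^{s+1}\cdot d^s).\qquad∎$$

**Proof of Theorem 1.** Let $s\ge1$. Combine Lemmas 2 and 3, taking the largest power $d$ of $B$ for which the bound on the number of agents is at most $m$. Then $d\ge c\,m^{1/(s+1+\varepsilon)}$, and Lemma 1 gives

$$\log(1/\gamma)\ge c\,m^{(2s+1)/(s+1+\varepsilon)} .$$

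Since $\varepsilon$ is arbitrary, the first assertion follows.

Let $s=0$. The matrix with $(Mu)_1=u_1$ and $(Mu)_j=u_j-2u_{j-1}$ needs $O(k)$ gates. Lemma 2 with $u_j=2^j$ gives $\log\tau(m)\ge cm$.

Conversely, the entries of the normal form now lie in a fixed number field. Multiplying the minor $\Delta$ of Lemma 1 by a positive integer at most $e^{Cm}$ gives a nonzero algebraic integer. Its conjugates are at most $e^{Cm}$ in absolute value, and their product is a nonzero integer. Thus $|\Delta|\ge e^{-Cm}$ and $\log\tau(m)\le Cm$. ∎

### 4.2. Matching Upper Bound for Generic Directions

**Theorem 2 (Exact Exponent).** *Let $n\ge2$, $r\ge n+1$ and $s=(n-1)(r-n-1)$. For Lebesgue-almost every library of $r$ rows in $\mathbb R^n$, as $m\to\infty$,*

$$m^{\,2-\frac1{s+1}-o(1)}\ \le\ \log\tau(m)\ \le\ C\,(m\log m)^{\,2-\frac1{s+1}} .$$

The proof uses two published results. The first is due to Mikhailov, and its complex counterpart to Amoroso [15]. It is stated in [12] with the largest coefficient in place of the length, which implies the form below.

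**Lemma 4** [12]. *For almost every $\theta\in\mathbb R^s$ there is a constant $K$ such that every nonzero integer polynomial $F$ satisfies*

$$|F(\theta)|\ge\exp\big(-K(\operatorname{sz}F)^{s+1}\big). \tag{7}$$

**Lemma 5** (Schnirelmann; see [16, Ch. 7]). *If a set of nonnegative integers contains $0$ and $1$ and has positive lower density, then every nonnegative integer is a sum of a bounded number of its elements.*

Applied directly to a minor, (7) gives only $\log\tau(m)\le Cm^{s+1}$. It will instead be applied to much smaller polynomials, in order to prescribe their values.

**Lemma 6.** *Let $s\ge1$ and let $\theta$ satisfy (7). For every integer $d\ge1$ and every $y\in[0,1]$, some integer polynomial $G$ satisfies $\operatorname{sz}G\le Cd$ and $|G(\theta)-y|\le\exp(-d^{s+1})$.*

*Proof.* Suppose that the positive differences of a finite set $X\subset\mathbb R$ meet $\ell$ of the intervals $(2^{-j-1},2^{-j}]$, $j\in\mathbb Z$. Then $|X|\le2^\ell$. Indeed, split $X$ at the midpoint of its range. The differences within either part miss the highest of the $\ell$ intervals, and induction applies.

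Apply this to the values of $\mathcal B_h$ at $\theta$. Their differences meet at least $h^{s+1}$ intervals. By (7) and the bound $e^{Ch}$ on the values, the indices of these intervals lie in $[-Ch,Ch^{s+1}]$. For large $h$, at least $h^{s+1}/3$ of them exceed $h^{s+1}/2$.

Call an integer $j\ge0$ *attained* if some integer polynomial $G$ has

$$\operatorname{sz}G\le C_1(1+j)^{1/(s+1)},\qquad 2^{-j-1}\le|G(\theta)|\le2^{-j+1}.$$

For a suitable constant $C_1$, the preceding paragraph shows that the attained integers have positive lower density. The polynomial $G=1$ attains both $0$ and $1$.

By Lemma 5, every $j\ge0$ is a sum of boundedly many attained integers. Multiplying the corresponding polynomials gives $G_j$ with

$$\operatorname{sz}G_j\le C(1+j)^{1/(s+1)},\qquad c\,2^{-j}\le|G_j(\theta)|\le C\,2^{-j}.$$

Now subtract from $y$ integer multiples of $G_0(\theta),G_1(\theta),\dots$ in turn, leaving a remainder of absolute value at most $|G_j(\theta)|$ at step $j$. The multipliers are bounded by a constant. After $Cd^{s+1}$ steps the remainder is small enough, and the accumulated polynomial has size at most $Cd$. ∎

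For $\rho>0$, define the submultiplicative norm

$$\|F\|_\rho=\operatorname{len}F(\theta+\rho w)=\sum_\alpha\frac{|\partial^\alpha F(\theta)|}{\alpha!}\,\rho^{|\alpha|},$$

where the length is taken in the variables $w=(w_1,\dots,w_s)$. The next lemma bounds this norm from below. It is an arithmetic analogue of the geometric principle that separation of jets limits the order of vanishing.

**Lemma 7.** *Let $s\ge1$ and let $\theta$ satisfy (7). For sufficiently large $d$, put $D=d^{s+1}$ and $\rho=e^{-D}$. Then every nonzero integer polynomial $F$ with $\operatorname{sz}F\le cD$ satisfies*

$$\|F\|_\rho\ge\exp(-Cd^{2s+1}).$$

*Proof.* Put $k=d^s$, so that $d\le k$ and $D=kd$.

*Step 1: local coordinates with integer coefficients.* Let $E=\lceil e^{C_2d}\rceil$, with $C_2$ to be chosen. For large $d$ we have $2E\rho\le1$. Lemma 6 gives integer polynomials $G_0,\dots,G_s$ with

$$|G_0(\theta)-E\rho|\le\rho,\qquad \big|G_i(\theta)-(E\theta_i-\lfloor E\theta_i\rfloor)\big|\le\rho\quad(1\le i\le s).$$

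Their sizes are at most $Cd$, where $C$ does not depend on $C_2$. Set

$$Y_0=G_0,\qquad Y_i=Ez_i-\lfloor E\theta_i\rfloor-G_i\quad(1\le i\le s).$$

Put $w_0=1$ and write

$$Y_i(\theta+\rho w)=E\rho\,\big(\Lambda_i(w)+\Xi_i(w)\big),\qquad 0\le i\le s,$$

where $\Lambda_i$ is affine and $\Xi_i$ collects the terms of degree at least two. The Taylor coefficients of each $G_i$ have absolute sum at most $e^{Cd}$. A sufficiently large $C_2$ therefore gives

$$\operatorname{len}(\Lambda_i-w_i)\le\tfrac12,\qquad \operatorname{len}\Xi_i\le\rho. \tag{8}$$

Fix this $C_2$. Then $\operatorname{sz}Y_i\le Cd$ and $\|Y_i\|_\rho\le1$.

*Step 2: many separated polynomials.* Let $\mathcal S$ be the set of integer polynomials in $s+1$ variables with degree below $k$ in each variable and coefficients in $[0,e^{D/2}]$. Then

$$\log|\mathcal S|\ge\tfrac12k^{s+1}D=\tfrac12D^{s+1}. \tag{9}$$

Let $S$ be a nonzero difference of two members of $\mathcal S$, and write $S(Y)=S(Y_0,\dots,Y_s)$. We claim that

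$$\exp(-CkD)\le\|S(Y)\|_\rho\le e^{D}. \tag{10}$$

The upper bound follows from $\operatorname{len}S\le k^{s+1}e^{D/2}$.

For the lower bound, let $T$ be the nonzero homogeneous part of $S$ of lowest degree $j$. Then $j\le(s+1)k$, and

$$S(Y)(\theta+\rho w)=(E\rho)^j\big(T(\Lambda)+\Xi\big).$$

Every term of $\Xi$ contains some $\Xi_i$ or an additional factor $E\rho$. By (8),

$$\operatorname{len}\Xi\le(\operatorname{len}S)\,E\rho\,e^{Ck}\le e^{-D/2+Ck}.$$

Regard the $\Lambda_i$ as linear forms in $w_0,\dots,w_s$. By (8) and a Neumann series, each $w_i$ is a combination of these forms whose coefficients have absolute sum at most $2$. Setting $w_0=1$ preserves the length of a homogeneous polynomial. Hence

$$\operatorname{len}T(\Lambda)\ge2^{-j}\operatorname{len}T\ge2^{-j}.$$

Since $D/k=d\to\infty$, this exceeds $2\operatorname{len}\Xi$ for large $d$. Thus $\|S(Y)\|_\rho\ge\rho^j2^{-j-1}$, which proves (10).

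*Step 3: counting.* Let $J$ be a constant integer and suppose that $\operatorname{sz}F\le D/J$. Consider the polynomials

$$\sum_{i=0}^{J-1}F^i\,S_i(Y),\qquad S_0,\dots,S_{J-1}\in\mathcal S .$$

They have integer coefficients and $s$ variables. For large $d$ their sizes are at most $CD$, with $C$ independent of $J$. There are consequently at most $\exp(C_3D^{s+1})$ of them, with $C_3$ independent of $J$.

Fix $J>2C_3$. By (9), two different tuples $(S_i)$ and $(\tilde S_i)$ give the same polynomial. Let $i$ be the first index at which they differ. Cancelling $F^i$ yields

$$(S_i-\tilde S_i)(Y)=F\sum_{l>i}F^{\,l-i-1}(\tilde S_l-S_l)(Y).$$

If $\|F\|_\rho>1$, there is nothing to prove. Otherwise (10) gives $\exp(-CkD)\le Je^D\|F\|_\rho$. Since $kD=d^{2s+1}$, the lemma follows with $c=1/J$. ∎

**Proof of Theorem 2.** Almost every library has a normal form of the following shape: the first $n$ rows are $e_1',\dots,e_n'$, the next row consists of ones, and each later row begins with $1$. The remaining $s=(n-1)(r-n-1)$ entries form a vector $\theta$. For $s=0$, Theorem 1 gives the result, so assume $s\ge1$.

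The map from libraries to $\theta$ is a submersion on an open set of full measure. It therefore suffices to treat almost every $\theta$ in each unit cube. Almost every $\theta$ satisfies (7) and so has algebraically independent coordinates. Theorem 1 then gives the lower bound.

For the upper bound, let $\mathcal F_m$ be the set of nonzero polynomials in $\theta$ that occur as minors in Lemma 1. Put

$$d=\big\lceil(2C_0m\log m)^{1/(s+1)}\big\rceil,\qquad \rho=\exp(-d^{s+1}).$$

Consider the inequalities

$$\rho\,|\partial_i\partial^\alpha F(\theta)|\le|\partial^\alpha F(\theta)|\qquad\text{for all }F\in\mathcal F_m\text{ and all }i,\alpha. \tag{11}$$

For a polynomial $q$ of degree at most $h$ in one variable, the inequality $\rho|\mathrm dq/\mathrm dz|>|q|$ can hold only within distance $h\rho$ of a complex root. On the real line it thus holds on a set of measure at most $2h^2\rho$.

By Fubini's theorem, (11) fails on a subset of the cube of measure at most

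$$m^C|\mathcal F_m|\,\rho\le m^Ce^{-C_0m\log m}.$$

These measures are summable. By the Borel–Cantelli lemma, almost every $\theta$ satisfies (11) for all large $m$.

Fix such a $\theta$ that also satisfies (7). Iterating (11) gives $\|F\|_\rho\le e^s|F(\theta)|$ for every $F\in\mathcal F_m$. Since $\operatorname{sz}F\le Cm=o(d^{s+1})$, Lemma 7 applies for large $m$ and yields

$$|F(\theta)|\ge\exp(-Cd^{2s+1})\ge\exp\big(-C(m\log m)^{2-\frac1{s+1}}\big).$$

Lemma 1 converts this into the stated bound on $\tau(m)$. ∎

### 4.3. Consequences for Optimization and for Other Controllers

**Corollary 1 (Primal-Dual Flow).** *Let Assumption 1 hold and let $f_i(x_i)=\frac12\|x_i-p_i\|^2$ for given points $p_i$. For large $m$, the largest time constant of (3) over networks with at most $m$ agents lies between $\tau(m)^2/2$ and $2\tau(m)^2$. It therefore obeys the same growth bounds as in Theorems 1 and 2.*

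*Proof.* On $\ker\bar L$, the state converges at rate $1$ and the multiplier is constant. Along an eigenvector of $\bar L$ with eigenvalue $\mu>0$, the characteristic polynomial of (3) is $\zeta^2+(1+\mu)\zeta+\mu^2$.

If $\mu>1$, both roots have real part below $-1$. If $\mu\le1$, both roots are negative, their product is $\mu^2$, and the larger absolute value lies in $[1/2,2]$. The smaller then lies in $[\mu^2/2,2\mu^2]$. Minimizing over $\mu$ and over networks proves the claim. ∎

With exact data and exact arithmetic, the agents could solve (1) by elimination. A lower bound for arbitrary algorithms thus needs some restriction, and measurement noise is sufficient. Let $\epsilon(x)$ be the vector of normalized residuals $(A_{ij}(x_i-x_j)-b_{ij})/\|A_{ij}\|$.

**Corollary 2 (Noisy Residuals).** *Consider any causal controller, possibly centralized, nonlinear or randomized, that knows the network and the states. Suppose that it starts from $x(0)=0$ and learns about the offsets only through*

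$$\mathrm dy=\epsilon(x)\,\mathrm dt+\nu\,\mathrm dW,$$

*where $W$ is a standard Brownian motion and $\nu>0$. Suppose also that, for all feasible offsets, $x(T)$ is at distance less than $1$ from the solution set of (1) with probability at least $3/4$. Then $T\ge\nu^2/(4\gamma)$. On the networks of Theorem 1 with $s\ge1$,*

$$T\ge\tfrac14\nu^2\exp\big(m^{\,2-\frac1{s+1}-\varepsilon}\big).$$

*Proof.* This is a standard two-point testing argument. Let $v$ be a unit eigenvector of $\bar L$ for $\gamma$, and consider the offsets $b_{ij}^\pm=\pm A_{ij}(v_i-v_j)$. The solution sets $\pm v+\ker\bar L$ are at distance $2$. The controller must therefore identify the sign with probability at least $3/4$.

After the known contribution of $x$ is subtracted, the observation is $\mp\beta t+\nu W(t)$ for a vector $\beta$ with $\|\beta\|^2=\gamma$. The likelihood-ratio test has average success probability $\Phi(\sqrt{\gamma T}/\nu)$, where $\Phi$ is the standard normal distribution function. No test does better, and $\Phi(1/2)<3/4$. ∎

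## 5. Examples

### 5.1. Formation Control in the Plane

Suppose that each pair of neighbors regulates its relative position along one of $r\ge3$ distinct directions in the plane. A normal form is

$$[1\ \ 0],\quad[0\ \ 1],\quad[1\ \ 1],\quad[1\ \ \xi_1],\ \dots,\ [1\ \ \xi_{r-3}],$$

where the $\xi_i$ are cross-ratios of the directions. For almost every choice, Theorem 2 gives the following growth.

| Number of directions | $3$ | $4$ | $5$ | $r$ |
|---|---|---|---|---|
| $\lim\limits_{m\to\infty}\dfrac{\log\log\tau(m)}{\log m}$ | $1$ | $3/2$ | $5/3$ | $2-\dfrac1{r-2}$ |

Theorem 1 also applies to explicit libraries. With four directions, $\xi_1=22/7$ gives $\log\tau(m)=\Theta(m)$, whereas $\xi_1=\pi$ gives $\log\tau(m)\ge m^{3/2-o(1)}$.

Every value of $s$ is obtained by taking $\xi_i=\tan\sqrt{q_i}$ for $s$ distinct primes $q_i$. These numbers are algebraically independent by the Lindemann–Weierstrass theorem.

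### 5.2. Exceptional Directions

The words "almost every" cannot be removed from Theorem 2. Take four directions with $\xi_1=\sum_i2^{-j_i}$, where the integers $j_i$ increase fast enough to make $\xi_1$ a Liouville number.

The $1\times1$ matrix $M=2^{j_i}\xi_1-\lfloor2^{j_i}\xi_1\rfloor$ is computed by $O(j_i)$ gates and satisfies $0<M\le2^{\,j_i+1-j_{i+1}}$. The integer $j_{i+1}$ may be arbitrarily large compared with $j_i$. By Lemma 2, $\xi_1$ can therefore be chosen so that $\tau(m)$ exceeds any prescribed function of $m$ infinitely often.

## 6. Conclusion & Discussion

This paper has determined how far the exponential convergence proved in [2] can be made uniform over networks. For almost every library of at least $n+1$ scalar edge agreements, the best rate of the flow (2) that holds on all networks with at most $m$ agents is $\exp(-m^{2-1/(s+1)+o(1)})$. Well-configuredness, bounded degree and uniqueness of the formation up to translation do not improve this exponent. Theorem 1 also exhibits a gap for every indecomposable library: $\log\tau(m)$ is either $\Theta(m)$ or at least $m^{3/2-o(1)}$.

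These results are asymptotic and concern the worst network, so they do not describe typical formations. Open questions include the exact logarithmic factors, a matching upper bound for particular cross-ratios such as $\pi$, and the exponent for libraries whose matrices have rank strictly between $1$ and $n$.
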